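\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\osc}{osc}
\newcommand{\convlaw}{\overset{\mathrm{law}}{\longrightarrow}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\wS}{\widetilde S}
\newcommand{\HS}{\mathrm{HS}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Random truncations of arbitrary unitary matrices]{Random truncations of arbitrary unitary matrices: exact conditions for the bridge limits}
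\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $U$ be a deterministic unitary matrix of size $n$. We keep each row with probability $s$ and each column with probability $t$, and study linear statistics of the squared singular values as processes in $(s,t)$. For the trace and a Haar distributed $U$, Beffara, Donati-Martin and Rouault found two Gaussian limits, at the scales $\sqrt n$ and $1$. We show that the first one holds if and only if $\kappa=\sum_{i,j}|U_{ij}|^4=o(n)$, and that it then extends to all test functions whose derivative is H\"older continuous in $L^1$. For polynomial test functions, after a centering which depends on the size of the submatrix, the fluctuations are $O(\sqrt\kappa)$. We describe their limit points when $\kappa$ is bounded and the largest entry tends to zero, and we give a necessary and sufficient condition for the Haar limit. The two conjectures of these authors follow.
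\end{abstract}

\maketitle

\section{Introduction}

Take a unitary matrix $U$ of size $n$, and keep independently each row with probability $s$ and each column with probability $t$. When $U$ is Haar distributed or is the discrete Fourier transform (DFT) matrix, Farrell \cite{Far} showed that the squared singular values of the remaining submatrix follow asymptotically a generalized Kesten--McKay law $\mathcal D_{s,t}$, as for deterministic truncations of Haar matrices \cite{Col}. Anderson and Farrell \cite{AF} extended this to unitary matrices with entries $O(n^{-1/2})$, and Kunisky \cite{Kun} to tight frames with coherence $n^{-1/2+o(1)}$.

Beffara, Donati-Martin and Rouault \cite{BDR} studied the sum of the squared singular values, called below the trace, as a process in $(s,t)$. They relied on the results of \cite{DR} and \cite{Cha} for deterministic truncations. Their main theorem \cite[Theorem 3.5]{BDR} concerns Haar matrices and has two parts. With a centering depending on the numbers of selected rows and columns, the process converges to a multiple of the tied-down bivariate Brownian bridge, for almost every selection. With a deterministic centering and a factor $n^{-1/2}$, it converges under the joint law to $tB_0(s)+sB_0'(t)$, where $B_0,B_0'$ are independent Brownian bridges. They asked which deterministic sequences of matrices have the latter limit, and conjectured that almost every Haar sequence does.

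In this paper we remove the Haar assumption from both parts, and we pass from the trace to general linear statistics. The relevant quantity is
\[\kappa=\sum_{i,j}|U_{ij}|^4\in[1,n].\]
At the scale $\sqrt n$, for a large class of absolutely continuous test functions, all limit points are Gaussian whatever the matrices. The Haar limit holds throughout this class exactly when $\kappa=o(n)$, which is also the exact condition for Farrell's theorem. With the random centering, polynomial statistics have fluctuations $O(\sqrt\kappa)$. Their limit points at this scale are Gaussian if $\kappa\to\infty$. If $\kappa$ is bounded and the largest entry tends to $0$, however slowly, the limit points are explicit and need not be Gaussian. This leads to an exact condition for the Haar limit at the scale $1$. Almost every Haar sequence satisfies both conditions.

For Haar matrices and deterministic truncations, Gaussian fluctuations of polynomial statistics are known in the finite dimensional sense, from the Jacobi ensembles \cite{DP,BG} and from second order freeness \cite{MSS,MP}. V\'azquez-Becerra \cite{VB} computed limiting covariances of traces for the DFT matrix randomized by signed permutations. The trace itself is a bilinear form in independent variables, for which central limit theorems at fixed $(s,t)$ are classical \cite{dJ}. None of these results on fluctuations is used below.

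Our main tool is an estimate for sums of products of entries of $U$ along a graph. For the graphs that we meet, the bound of Mingo and Speicher \cite{MS} is $O(n)$; see \cite{GJKP} for the leading order of such sums for delocalized orthogonal matrices. We prove the bound $O(\kappa)$, with an additional factor $\max|U_{ij}|$ outside two explicit families of graphs.

Section 2 fixes the notation and Section 3 contains the statements, which are proved in Section 4. Section 5 returns to the conjectures of \cite{BDR}.

\section{Notation}

\subsection{The spectral statistics}

Let $u=(U^{(n)})$ be a sequence with $U^{(n)}\in\mathbb U(n)$, deterministic unless otherwise stated. The index $n$ is often omitted, and it may run along a subsequence. We set
\[\kappa_n=\sum_{i,j}|U_{ij}|^4,\qquad \delta_n=\max_{i,j}|U_{ij}|,\]
\[H=(|U_{ij}|^2),\qquad J=(1/n),\qquad V=H-J,\qquad K=(U_{ij}^2).\]
Let $\lambda_1^{(n)}\ge\lambda_2^{(n)}\ge\dots$ and $\mu_1^{(n)}\ge\mu_2^{(n)}\ge\dots$ be the singular values of $V$ and $K$, completed by zeros. Since $H$ is doubly stochastic, they lie in $[0,1]$, and
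\[VJ=JV=0,\qquad \sum_i(\lambda_i^{(n)})^2=\kappa_n-1,\qquad\sum_i(\mu_i^{(n)})^2=\kappa_n .\]

The randomness comes from a family $\omega=(R_i,R_j')_{i,j\ge1}$ of independent uniform variables on $[0,1]$, with law $d\omega$. For $z=(s,t)\in[0,1]^2$ put
\[P_s=\diag(\mathbf 1_{R_i\le s})_{i\le n},\qquad Q_t=\diag(\mathbf 1_{R'_j\le t})_{j\le n},\qquad M_z=P_sUQ_tU^*P_s,\]
\[S_s=\Tr P_s,\quad S'_t=\Tr Q_t,\quad \wS_s=n^{-1/2}(S_s-ns),\quad \wS'_t=n^{-1/2}(S'_t-nt).\]

Let $\cP$ be the set of real polynomials vanishing at $0$, and write $I(x)=x$. Let $\cF$ be the set of absolutely continuous $f:[0,1]\to\mathbb R$ such that $f(0)=0$ and, for some $\alpha\in(0,1]$,
\[\int_0^{1-h}|f'(x+h)-f'(x)|\,dx=O(h^\alpha).\]
It contains $\cP$, $x\log x$, and $x^a$, $(x-a)_+$, $\log(1+ax)$ for all $a>0$. We write $|f|_1=\int_0^1|f'|$.

Let $\mathcal D_{s,t}$ be the law of $pqp$, where $p,q$ are free projections with traces $s,t$, and let $\Phi_f(s,t)=\int f\,d\mathcal D_{s,t}$. We will see that $\Phi_f$ is $C^1$ on $[0,1]^2$ for $f\in\cF$. Our processes are
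\begin{align*}
\cT^{(n)}_z(f)&=\Tr f(M_z),\\
\cX^{(n)}_z(f)&=n^{-1/2}\big(\cT^{(n)}_z(f)-\E\cT^{(n)}_z(f)\big),\\
\cV^{(n)}_z(f)&=\cT^{(n)}_z(f)-n\Phi_f(S_s/n,S'_t/n).
\end{align*}
For $f=I$ we have $\Phi_I(s,t)=st$, and these are the processes of \cite{BDR}.

\subsection{Gaussian processes and limiting fields}

Put
\[\rho(s,s')=s\wedge s'-ss',\qquad v=v(z)=s(1-s)t(1-t).\]
Let $B_i,B_i'$ ($i\ge0$) be Brownian bridges, and let $G_k$ ($k\ge1$) be continuous centered Gaussian processes with covariance $\rho(s,s')^k\rho(t,t')^k$. All of them are independent. Thus $G_1$ is the tied-down bivariate bridge $W^{(\infty)}$. Define
\[\cW_f(s,t)=\partial_s\Phi_f(s,t)\,B_0(s)+\partial_t\Phi_f(s,t)\,B_0'(t).\]
The process $\cW_I$ is the one denoted by $\cW^{(\infty)}$ in \cite{BDR}.

For $f\in\cP$ and $k\ge0$, let $c_k=c_k(f;z)$ be the coefficient of $w^k$ in
\[f(s+t-2st+w+v/w).\]
It is a polynomial in $z$, it vanishes for $k>\deg f$, and $c_k(x^k;z)=1$. For $k\ge1$ set
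\[q_k(x,y;z)=\begin{cases}k\,v^{(k-1)/2}\,xy&k\text{ odd},\\[2pt]
\frac k2\,v^{k/2-1}\big(t(1-t)x^2+s(1-s)y^2\big)&k\text{ even}.\end{cases}\]
Given $\kappa<\infty$ and sequences $\lambda,\mu$ in $[0,1]$ with $\sum\lambda_i^2\le\kappa-1$ and $\sum\mu_i^2\le\kappa$, define
\begin{equation}\label{defY}
\cY_k(z)=\sum_{i\ge1}\lambda_i^k\Big(q_k(B_i(s),B_i'(t);z)-kv^{k/2}\mathbf 1_{k\text{ even}}\Big)+\sigma_kG_k(z)+a_kv^{k/2}.
\end{equation}
The series has centered terms and converges in $L^2$. The constants are
\[\sigma_1^2=\kappa-1-\sum_i\lambda_i^2,\qquad\sigma_k^2=k\Big(1+\sum_i\lambda_i^{2k}+\sum_i\mu_i^{2k}\Big)\quad(k\ge2),\]
\[a_k=0\ \ (k\text{ odd}),\qquad a_2=\kappa-2,\qquad a_k=k\sum_i\lambda_i^k+\sum_i\mu_i^k\ \ (k\ge4\text{ even}).\]
Finally, for $\beta'=1$ (unitary case) or $\beta'=1/2$ (orthogonal case), let
\[\cG_f^{\beta'}=\sum_{k\ge1}c_k(f;\cdot)\Big(\sqrt{k/\beta'}\,G_k+(1/\beta'-1)\,v^{k/2}\mathbf 1_{k\text{ even}}\Big).\]
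In particular $\cG_I^{\beta'}=\sqrt{1/\beta'}\,W^{(\infty)}$.

\section{Convergence in distribution}

Tightness and the convergence $\convlaw$ refer to the Skorokhod space $D([0,1]^2)$, see \cite{BW}.

\subsection{Deterministic centering}

\begin{thm}\label{first}
Let $u$ be any sequence of unitary matrices.
\begin{enumerate}
\item For every $f\in\cF$, the sequence $\cX^{(n)}(f)$ is tight, and its limit points are continuous centered Gaussian processes. The sequence $\cX^{(n)}(I)$ converges if and only if $\kappa_n/n$ has a limit $c$, and then
\[\cX^{(n)}(I)\convlaw\cW_I+\sqrt c\,W^{(\infty)}.\]
\item The following are equivalent:
\begin{enumerate}
\item $\kappa_n=o(n)$;
\item $\cX^{(n)}(I)\convlaw\cW_I$;
\item $\cX^{(n)}(f)\convlaw\cW_f$ for every $f\in\cF$;
\item for one, or for every, $(s,t)\in(0,1)^2$, the empirical spectral distribution of $M_{s,t}$ converges in probability to $\mathcal D_{s,t}$.
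\end{enumerate}
\item We have $n^{-1/2}(\cT^{(n)}(f)-n\Phi_f)\convlaw\cW_f$ for every $f\in\cP$ if and only if $\kappa_n=o(\sqrt n)$.
\end{enumerate}
\end{thm}

Permutation matrices correspond to $c=1$. A direct sum of DFT blocks of size $b_n$ has $\kappa_n=n/b_n$, so it satisfies (2) as soon as $b_n\to\infty$.

\subsection{Random centering}

\begin{thm}\label{second}
Let $u$ be any sequence of unitary matrices and let $f\in\cP$.
\begin{enumerate}
\item With a constant $C$ depending only on $f$,
\[\sup_z|\E\cV_z^{(n)}(f)|\le C\kappa_n,\qquad\E\sup_z\big|\cV_z^{(n)}(f)-\E\cV_z^{(n)}(f)\big|^4\le C\kappa_n^2.\]
\item If $\kappa_n\to\infty$, then $\kappa_n^{-1/2}(\cV^{(n)}(f)-\E\cV^{(n)}(f))$ is tight, with continuous centered Gaussian limit points, and
\[\kappa_n^{-1/2}\,\cV^{(n)}(I)\convlaw W^{(\infty)}.\]
\item If $\kappa_n\to\kappa<\infty$, $\delta_n\to0$, and $\lambda_i^{(n)}\to\lambda_i$, $\mu_i^{(n)}\to\mu_i$ for each $i$, then
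\[\cV^{(n)}(f)\convlaw\sum_{k\ge1}c_k(f;\cdot)\,\cY_k,\]
and the limit has continuous paths.
\end{enumerate}
\end{thm}

By compactness, (3) gives all the limit points when $\kappa_n$ is bounded and $\delta_n\to0$. The next theorem says when the limit is the one of the Haar model.

\begin{thm}\label{exact}
Let $\beta'\in\{1,1/2\}$ and let $u$ be any sequence of unitary matrices. Then $\cV^{(n)}(f)\convlaw\cG_f^{\beta'}$ for every $f\in\cP$ if and only if
\begin{equation}\label{cond}
\kappa_n\to1+1/\beta',\qquad\lambda_1^{(n)}\to0,\qquad\mu_1^{(n)}\to1/\beta'-1,\qquad\mu_2^{(n)}\to0 .
\end{equation}
\end{thm}

For real matrices $K=H$, so that $\mu_1^{(n)}=1$ and $\mu_2^{(n)}=\lambda_1^{(n)}$.

\begin{rem}
The DFT matrix has $\kappa_n=1$, $V=0$ and $\|K\|^2\le2/n$. Hence $\cY_1=0$, $\cY_2=\sqrt2\,G_2-v$, and $\cY_k=\sqrt k\,G_k$ for $k\ge3$. The direct sum of two DFT blocks of size $n/2$ has $\kappa_n=2$, which is the limiting value for Haar unitary matrices. But $\lambda_1^{(n)}=1$, and $\cV^{(n)}(I)$ converges to the non-Gaussian process $B_1(s)B_1'(t)$.
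\end{rem}

\subsection{Haar matrices}

Let $\pi$ be any probability measure on $\prod_n\mathbb U(n)$ (with $\beta'=1$) or on $\prod_n\mathbb O(n)$ (with $\beta'=1/2$) whose marginals are the Haar measures.

\begin{thm}\label{haar}
\begin{enumerate}
\item (Fixed matrices) For $\pi$-almost every $u$, under $d\omega$, we have $\cX^{(n)}(f)\convlaw\cW_f$ for all $f\in\cF$, and $\cV^{(n)}(f)\convlaw\cG^{\beta'}_f$ for all $f\in\cP$.
\item (Fixed selection) For almost every $\omega$, under the Haar measure, we have $\cV^{(n)}(f)\convlaw\cG_f^{\beta'}$ for all $f\in\cP$.
\end{enumerate}
\end{thm}

For $f=I$, part (2) is the quenched statement of \cite[Theorem 3.5]{BDR}. The annealed statement is obtained by integrating part (1) with respect to $\pi$.

\section{Proofs by graph sums}

\subsection{Preliminaries}

In this subsection $n$ is fixed, and $\kappa=\kappa_n$, $\delta=\delta_n$. Constants $C$ may depend on test functions, graphs and orders of moments, but not on $n$, $U$ or $z$. We write $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_p$ for the operator, Hilbert--Schmidt and probabilistic $L^p$ norms.

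Let $Z$ be a function of independent variables, and let $Z^{(m)}$ be obtained by resampling the $m$-th one. The moment form of the Efron--Stein inequality \cite{BBLM} and Minkowski's inequality give, for $p\ge2$,
\begin{equation}\label{ES}
\|Z-\E Z\|_p^2\le C\Big\|\sum_m|Z-Z^{(m)}|^2\Big\|_{p/2}\le C\sum_m\|Z-Z^{(m)}\|_p^2 .
\end{equation}

\subsubsection{An exact decomposition}

Define the real variables
\[Y_k(z)=\Tr\big[\big((P_s-s)U(Q_t-t)U^*\big)^k\big],\qquad\bar Y_k=Y_k-\E Y_k .\]
The reduction of two projections to such traces appears in \cite{Kun}. We need it with explicit coefficients.

\begin{lem}\label{decomp}
For $f\in\cP$, the function $\Phi_f$ is a polynomial and
\begin{equation}\label{dec}
\cT_z(f)=n\Phi_f(z)+\sqrt n\big(\partial_s\Phi_f(z)\wS_s+\partial_t\Phi_f(z)\wS'_t\big)+\sum_{k\ge1}c_k(f;z)Y_k(z).
\end{equation}
The part of degree two in $(x,y)$ of $\Phi_f(s+x,t+y)$ is $\sum_{k\ge1}c_k(f;z)q_k(x,y;z)$.
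\end{lem}

\begin{proof}
Put $m=s+t-2st$ and $g(w)=\sum_{k\ge1}c_kw^k$. By the definition of $c_k$,
\begin{equation}\label{ww}
f(m+w+w')=c_0+g(w)+g(w')\qquad\text{whenever }ww'=v.
\end{equation}
For $e,e'\in\{0,1\}$ let $\varphi(e,e')=f(ee')-g((e-s)(e'-t))$. By \eqref{ww},
\[\varphi(0,0)+\varphi(1,1)=c_0=\varphi(0,1)+\varphi(1,0).\]
So $\varphi$ is affine, say $\varphi(e,e')=\alpha_0+\alpha_1(e-s)+\alpha_2(e'-t)$. We claim that any two orthogonal projections $P,Q$ on $\mathbb C^n$ satisfy
\begin{equation}\label{two}
\Tr f(PQP)=\Tr\big[\alpha_0+\alpha_1(P-s)+\alpha_2(Q-t)+g((P-s)(Q-t))\big].
\end{equation}
The space is an orthogonal sum of invariant lines, and of invariant planes on which $P$ and $Q$ have rank one \cite{Hal}. On a line, \eqref{two} is the definition of $\varphi$. On a plane, the affine part has trace $\varphi(0,0)+\varphi(1,1)=c_0$. The matrix $(P-s)(Q-t)$ has determinant $v$ and trace $\Tr(PQ)-m$, so \eqref{ww} applied to its eigenvalues gives \eqref{two}.

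Apply \eqref{two} to independent Haar rotated projections, divide by $n$ and use their asymptotic freeness \cite{NS}. We get
\[\Phi_f(s+x,t+y)=\alpha_0+\alpha_1x+\alpha_2y+\sum_{k\ge1}c_k\,\tau\big[((p-s)(q-t))^k\big],\]
where $p,q$ are free projections with $\tau(p)=s+x$ and $\tau(q)=t+y$. Place the $2k$ factors on a polygon; their two types alternate. The last moment is a sum of products of free cumulants, over the noncrossing partitions whose blocks have a single type \cite{NS}. It is a polynomial in $(x,y)$. A singleton has weight $x$ or $y$, and a pair has weight $s(1-s)+O(x)$ or $t(1-t)+O(y)$.

A block with $j\ge2$ elements cuts the polygon into $j$ nonempty arcs. Each arc contains a block of consecutive positions, which must be a singleton. So there are at least two singletons, and if there are exactly two, all other blocks are pairs separating them. The partition is then a \emph{fold}: two opposite positions, the \emph{tips}, stay alone, and the others are paired by the reflection fixing the tips. The $k$ folds contribute $q_k(x,y;z)$ up to terms of degree at least three. This identifies $\alpha_0,\alpha_1,\alpha_2$ with $\Phi_f,\partial_s\Phi_f,\partial_t\Phi_f$, and gives the part of degree two. Finally \eqref{dec} is \eqref{two} for $P=P_s$ and $Q=UQ_tU^*$.
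\end{proof}

By interlacing, adding or removing one row or column changes $\cT_z(f)$ by at most $|f|_1$. Passing to the limit for Haar matrices, we see that $\Phi_f$ is $|f|_1$-Lipschitz in each variable. Approximating $f'$ by polynomials in $L^1$ then shows that, for $f\in\cF$,
\begin{equation}\label{C1}
\Phi_f\in C^1([0,1]^2),\qquad|\partial_s\Phi_f|\le|f|_1,\qquad|\partial_t\Phi_f|\le|f|_1 .
\end{equation}

\subsubsection{Graph sums}

Call an $N\times N$ matrix $A$ \emph{admissible} if
\[\|A\|\le1,\qquad\max_{i,j}|A_{ij}|\le\delta,\qquad\sum_{i,j}|A_{ij}|^4\le\kappa,\qquad\sum_i|A_{ii}|^2\le\kappa .\]
Let $\theta_1,\dots,\theta_N$ be independent random elements. A \emph{word} of length $\ell$ is a product
\[X=A_1D_1A_2\cdots D_{\ell-1}A_\ell ,\]
where the $A_a$ are deterministic and admissible, and the $D_a$ are diagonal. Each $(D_a)_{mm}$ is a centered function of $\theta_m$ of modulus at most one. Thus $\|X\|\le1$.

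Call a matrix $h$ with nonnegative entries \emph{controlled} if its row and column sums are at most $C$ and
\[\max_{i,j} h_{ij}\le C\delta^2,\qquad\|h\|_{\HS}^2\le C\kappa,\qquad\Tr h\le C\kappa .\]
Sums, transposes and products of controlled matrices are controlled, with larger constants. For products, use $\|h\|\le C$ (Schur's test) and $\Tr hh'\le\|h\|_{\HS}\|h'\|_{\HS}$.

\begin{lem}\label{word}
For every word $X$ and every $p\ge2$, the matrix $(\|X_{ij}\|_p^2)$ is controlled, with a constant depending only on $\ell$ and $p$.
\end{lem}

\begin{proof}
We use induction on $\ell$, for all $p$ at once. The case $\ell=1$ is the definition. Resampling $\theta_m$ changes only the $(m,m)$ entry of each $D_a$. Expand the product and group the terms according to the first and the last changed factor. This gives
\begin{equation}\label{resample}
(X-X^{(m)})_{ij}=\sum_{(X',X'')}X'_{im}\,\gamma_m\,X''_{mj}.
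\end{equation}
Here $(X',X'')$ runs over boundedly many pairs of shorter words, a prefix and a suffix of $X$. The random coefficient $\gamma_m$ depends on the pair but not on $i,j$, and $|\gamma_m|\le C$. By \eqref{ES} and H\"older's inequality,
\[\|X_{ij}-\E X_{ij}\|_p^2\le C\sum_{(X',X'')}\sum_m\|X'_{im}\|_{2p}^2\|X''_{mj}\|_{2p}^2 ,\]
and the right side is a sum of products of controlled matrices.

For the mean, write $X=A_1D_1\widehat X$. Since $(D_1)_{mm}$ is centered and independent of $\widehat X^{(m)}$,
\[\E(D_1\widehat X)_{mj}=\E\big[(D_1)_{mm}(\widehat X-\widehat X^{(m)})_{mj}\big].\]
Apply \eqref{resample} to $\widehat X$ with $i=m$. It shows that $\E X$ is a sum of boundedly many terms $\E[A_1\Lambda X'']$, where $\Lambda$ is diagonal, $|\Lambda_{mm}|\le C|X'_{mm}|$, and $X',X''$ are shorter words. By induction and Cauchy--Schwarz,
\[\|\E[A_1\Lambda X'']\|_{\HS}^2\le\E\|\Lambda\|_{\HS}^2\le C\kappa,\]
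\[|\E[A_1\Lambda X'']_{ij}|\le C\delta\sum_m|(A_1)_{im}|\,\|X''_{mj}\|_2\le C\delta .\]
Together with $\|\E X\|\le1$, these bounds show that $(|\E X_{ij}|^2)$ is controlled.
\end{proof}

Let $\Gamma$ be a connected directed multigraph, possibly with loops. We assume that at each vertex $a$ the in-degree and the out-degree are equal to a number $\deg a\ge2$. Each edge $e$, from $e^-$ to $e^+$, carries an $N\times N$ matrix $A^e$ with $\|A^e\|\le1$. Set
\[Z_\Gamma=\sum_{\mathbf i}\prod_eA^e_{\mathbf i(e^-)\,\mathbf i(e^+)},\]
where $\mathbf i$ runs over all maps from the vertices to $\{1,\dots,N\}$.

Two families of graphs play a special role; orientations are ignored in their description. A \emph{doubled cycle} is a cycle with every edge doubled, the smallest one having two vertices joined by four edges. A \emph{looped path} is a path with every edge doubled and a loop at each end, the smallest one having one vertex and two loops.

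\begin{prop}\label{graph}
We always have $|Z_\Gamma|\le N$. If all the $A^e$ are admissible, then $|Z_\Gamma|\le C\kappa$. If moreover $\Gamma$ is neither a doubled cycle nor a looped path, then $|Z_\Gamma|\le C\delta\kappa$. The constant depends only on $\Gamma$.
\end{prop}

\begin{proof}
\emph{Step 1: representation by words.} Fix an Euler circuit. Let $\zeta_{a,i}$ be independent uniform $(\deg a)$-th roots of unity. They are centered. The expectation of $\zeta_{a,i_1}\cdots\zeta_{a,i_{\deg a}}$ is $1$ if all the indices coincide, and $0$ otherwise. Multiply the $A^e$ along the circuit, inserting $\diag(\zeta_{a,i})_i$ at each visit to each vertex $a$. The expected trace of this product is $Z_\Gamma$, so $|Z_\Gamma|\le N$.

Now assume admissibility. Choose a nonempty set $\Sigma$ of vertices, and insert the roots of unity only outside $\Sigma$. If $a_1,\dots,a_L$ are the successive visits to $\Sigma$, and $a_{L+1}=a_1$, we obtain
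\begin{equation}\label{expose}
Z_\Gamma=\E\sum_{\mathbf i:\Sigma\to\{1,\dots,N\}}\ \prod_{l=1}^LX^l_{\mathbf i(a_l)\,\mathbf i(a_{l+1})},
\end{equation}
where the $X^l$ are words in $\theta_i=(\zeta_{a,i})_a$. By Lemma \ref{word} there is a symmetric controlled $h$ such that $\|X^l_{ij}\|_p^2\le h_{ij}$ for all $l$, with $p=\max(L,9)$. For $\Sigma=\{a\}$ this gives
\[|Z_\Gamma|\le\sum_ih_{ii}^{(\deg a)/2}\le C\delta^{\deg a-2}\kappa .\]
It remains to prove the last assertion when every vertex is visited exactly twice.

\emph{Step 2: four patterns.} We show that $|Z_\Gamma|\le C\delta\kappa$ if, for some $\Sigma$, the cyclic sequence of visits is one of
\begin{equation}\label{patterns}
aabbcc,\qquad ababcc,\qquad abcdbadc,\qquad abcdbacd .
\end{equation}
Let $\Lambda^l$ be the diagonal part of $X^l$. In the first case, H\"older's inequality for Schatten norms gives
\[|Z_\Gamma|=|\E\Tr(\Lambda^1X^2\Lambda^3X^4\Lambda^5X^6)|\le\sum_ih_{ii}^{3/2}\le C\delta\kappa .\]
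In the second case, with $T_{ij}=X^1_{ij}X^2_{ji}X^3_{ij}$,
\[|Z_\Gamma|=|\E\Tr(TX^4\Lambda^5X^6)|\le\E\big[\|T\|_{\HS}\|\Lambda^5\|_{\HS}\big]\le\Big(\sum_{i,j}h_{ij}^3\Big)^{1/2}(\Tr h)^{1/2}\le C\delta\kappa .\]
In the last two cases, the pairs $ab$ and $cd$ carry two words each, and $ac$, $ad$, $bc$, $bd$ carry one word each. Denote the indices of $a,b,c,d$ by $i,j,k,m$, and fix $i,k$. Let $\phi_j$ be the product of the three entries on $ab$ and $bc$, and $\psi_m$ the product of the three entries on $cd$ and $ad$. The word on $bd$ is a contraction. So the sum over $j,m$ is at most $(\sum_j|\phi_j|^2)^{1/2}(\sum_m|\psi_m|^2)^{1/2}$ times the modulus of the entry on $ac$, whose $L^3$ norm is at most $C\delta$. The inequalities of H\"older, Minkowski and Cauchy--Schwarz yield
\[|Z_\Gamma|\le C\delta\sum_{i,k}\Big(\sum_jh_{ij}^2h_{jk}\Big)^{1/2}\Big(\sum_mh_{km}^2h_{mi}\Big)^{1/2}\le C\delta\sum_{i,j,k}h_{ij}^2h_{jk}\le C\delta\kappa .\]

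\emph{Step 3: circuits without these patterns.} Draw the circuit as a circle, and join the two visits to each vertex by a chord. Assume that no pattern of \eqref{patterns} occurs. Since $ababcc$ is excluded, if two chords cross then every other chord crosses one of them. So not crossing is an equivalence relation.

The chords of one class cut the disc into regions which form a tree. Since $aabbcc$ is excluded, no region borders three chords, and this tree is a path. The class therefore reads $a_1\dots a_ka_k\dots a_1$. A chord of another class crosses $a_1$ and $a_k$, so its ends lie in the two extreme regions. Hence, if there are $r$ classes, the circuit reads
\[w_1\cdots w_r\,\bar w_1\cdots\bar w_r,\]
where $w_j$ lists the $j$-th class and $\bar w_j$ is $w_j$ reversed.

If $r=1$, the graph is a looped path. If $r=2$, one class is a single chord, because $abcdbadc$ is excluded. If $r\ge3$, every class is a single chord, because $abcdbacd$ is excluded. In both cases the graph is a doubled cycle.
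\end{proof}

\subsubsection{Cumulants}

Consider traces $\Theta=\Tr(D_1A_1\cdots D_\ell A_\ell)$, where the $A_a$ are deterministic $n\times n$ contractions. Each $D_a$ is either of row type, $\diag(\varphi_a(\theta_i))_i$, or of column type, $\diag(\varphi_a(\theta'_j))_j$. Here the $\theta_i,\theta_j'$ are i.i.d., and the $\varphi_a$ are centered and bounded by one. We picture $\Theta$ as an oriented polygon, with the $D_a$ at its positions and the $A_a$ on its edges.

Take $r\ge1$ such traces, expand them, and apply the Leonov--Shiryaev formula for cumulants of products \cite{LS}. A joint cumulant of diagonal entries vanishes unless they all have the same type and the same index. Therefore
\begin{equation}\label{cum}
\cum(\Theta_1,\dots,\Theta_r)=\sum_\varpi w(\varpi)\,Z_{\Gamma(\varpi)}.
\end{equation}
The sum is over the partitions $\varpi$ of the positions into blocks of a single type and of size at least two, such that the graph $\Gamma(\varpi)$ obtained by gluing each block into a vertex is connected. The weight $w(\varpi)$ is the product over the blocks of the joint cumulants of the corresponding $\varphi_a(\theta_1)$.

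To apply Proposition \ref{graph}, take $N=2n$, with $n$ row indices and $n$ column indices. Put each $A_a$ in the $n\times n$ block given by the types of its two ends, with zeros elsewhere. Then $U$ and $U^*$ are admissible when they join different types. The DFT matrix $F$ and its adjoint are admissible in any block, since $\kappa\ge1$ and $\delta\ge n^{-1/2}$. In particular, for all $r\ge1$,
\begin{equation}\label{cumY}
|\cum(Y_{k_1}(z_1),\dots,Y_{k_r}(z_r))|\le C\kappa .
\end{equation}
We also have, directly from \eqref{cum},
\begin{equation}\label{low}
\E Y_1=0,\qquad\E Y_1(z)Y_1(z')=\kappa\,\rho(s,s')\rho(t,t'),\qquad\E Y_2=\kappa v .
\end{equation}

\begin{prop}\label{model}
Let $Y_k^\circ(z)=Y_k(z)-q_k(\wS_s,\wS'_t;z)$. Each joint cumulant of the variables $Y_k^\circ(z)$ differs by at most $C\delta\kappa$ from the same cumulant of the variables $\cY_k(z)$ built with the parameters $\kappa_n,\lambda^{(n)},\mu^{(n)}$.
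\end{prop}

\begin{proof}
For diagonal $D,D'$ we have $\Tr(DFD'F^*)=\sum_{i,j}D_{ii}J_{ij}D'_{jj}$. So $q_k(\wS_s,\wS_t';z)$ is a linear combination of such traces, with $D,D'\in\{P_s-s,Q_t-t\}$. We call them $F$-traces.

To each $Y_k$ and each $F$-trace we associate a Gaussian quadratic form. Let $\mathbf b,\mathbf b'$ be independent vectors of $n$ independent Brownian bridges. In an $F$-trace, replace the diagonals of $P_s-s$ and $Q_t-t$ by $\mathbf b(s)$ and $\mathbf b'(t)$. To $Y_k(z)$ associate
\[k\,v^{(k-1)/2}\,\mathbf b(s)^T(HH^T)^{(k-1)/2}H\,\mathbf b'(t)\]
if $k$ is odd, and
\[\tfrac k2v^{k/2-1}\big[t(1-t)\,\mathbf b(s)^T(HH^T)^{k/2}\mathbf b(s)+s(1-s)\,\mathbf b'(t)^T(H^TH)^{k/2}\mathbf b'(t)\big]\]
if $k$ is even. This is a sum over the $k$ folds of the polygon. In a fold, each pair contributes $s(1-s)$ or $t(1-t)$, each doubled edge contributes $H$ or $H^T$, and the tips carry the Gaussian vectors. By Wick's formula, a joint cumulant of $r$ such forms is a sum over the choices of a fold for each trace and of a pairing of the tips which joins the $r$ traces into a ring.

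We compare this with \eqref{cum}, for $r$ traces which are $Y_k$'s or $F$-traces. By Proposition \ref{graph}, up to $O(\delta\kappa)$ we may keep only the pairings whose graph is a doubled cycle or a looped path. A loop appears only when the two positions of an $F$-trace are paired. Then $r=1$, and the term is the mean of the Gaussian form.

A doubled cycle with two vertices uses four positions. If they come from two traces of length two, we get the covariance of the Gaussian forms. Otherwise we get $\E Y_2=\kappa v$, whereas the Gaussian form has mean $2\kappa v$.

Consider now doubled cycles with at least three vertices. At each vertex, either both passages go straight on, or both turn back.

Suppose that some vertex is a turning one. The turning vertices cut the cycle into arcs, and each arc is run back and forth by exactly one polygon. So the pairing is a ring of folds. Conversely, every ring of folds with at least three vertices arises exactly once, its tips being the positions at the turning vertices. Each doubled edge carries $|U_{ij}|^2=H_{ij}$ or $|F_{ij}|^2=J_{ij}$. These terms add up to the cumulant of the Gaussian forms.

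Suppose that no vertex is a turning one. The polygons then wind around the cycle, twice in total, and there are two possibilities.
\begin{itemize}
\item There are two traces $Y_k(z),Y_k(z')$ with the same $k\ge2$, matched by one of the $k$ rotations or one of the $k$ reflections which preserve types. The contribution is
\[k\big(\Tr(KK^*)^k+\Tr(HH^T)^k\big)\rho(s,s')^k\rho(t,t')^k,\]
which is the covariance of $\sigma_kG_k$.
\item There is one trace $Y_k(z)$, with $k\ge4$ even, and opposite positions are paired. The contribution is $v^{k/2}\Tr(KK^*)^{k/2}=v^{k/2}\sum_i\mu_i^k$.
\end{itemize}

By linearity, the form associated with $Y_k^\circ$ is the form of $Y_k$ minus the same form with $J$ in place of $H$. As $VJ=JV=0$, this amounts to replacing $H$ by $V$. By the singular value decomposition of $V$ and the orthogonal invariance of $\mathbf b,\mathbf b'$, these forms have the joint law of
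\[\sum_{i\ge1}\lambda_i^k\,q_k(B_i(s),B_i'(t);z).\]
We must add to them independent terms $\sigma_kG_k$ for $k\ge2$, the constant $-\kappa v$ for $k=2$, and the constant $v^{k/2}\sum_i\mu_i^k$ for even $k\ge4$. Since $\sum_i\lambda_i^2=\kappa-1$ at finite $n$, the result is \eqref{defY}.
\end{proof}

\subsubsection{Oscillations}

Write $\osc(X,\varepsilon)=\sup_{|z-z'|\le\varepsilon}|X(z)-X(z')|$.

\begin{prop}\label{tight}
For every $k\ge1$ and $0<\varepsilon\le1/2$,
\[\E\sup_z|\bar Y_k(z)|^4\le C\kappa^2,\qquad\E\osc(\bar Y_k,\varepsilon)^4\le C\big(\kappa^2\varepsilon+\delta\kappa/\varepsilon\big).\]
\end{prop}

\begin{proof}
We work on $[0,1/2]^2$, with the classical martingales
\[x_i(s)=\frac{\mathbf 1_{R_i\le s}-s}{1-s},\qquad y_j(t)=\frac{\mathbf 1_{R'_j\le t}-t}{1-t}.\]
They are centered and bounded by one, and $\E|x_i(s)-x_i(s')|\le4|s-s'|$. The other three quarters of the square are treated in the same way, using the reverse martingale $(\mathbf 1_{R_i\le s}-s)/s$ for $s\ge1/2$, and its analogue for $t\ge1/2$.

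Let $\Psi_{a,b}(e,e')$ be the function on $\mathbb R^n\times\mathbb R^n$ which is affine in each coordinate, and which equals
\[\Tr\big[\big((\diag e-a)U(\diag e'-b)U^*\big)^k\big]\]
on $\{0,1\}^n\times\{0,1\}^n$. Identify scalars with constant vectors, and put, for $\nu=(a,b,\vartheta,\vartheta')$,
\[N^\nu(s,t)=\Psi_{a,b}\big(a+\vartheta x(s),\,b+\vartheta'y(t)\big)-\Psi_{a,b}(a,b).\]
This is a polynomial of degree at most $k$ in each coordinate of $\nu$. At $\nu=(s,t,1-s,1-t)$ it equals $\bar Y_k(s,t)$. Lagrange interpolation on a fixed grid of $(k+1)^4$ nodes in $[1/3,2/3]^2\times[0,1/3]^2$ thus gives
\[\bar Y_k(z)=\sum_\nu L_\nu(z)N^\nu(z),\]
with polynomials $L_\nu$ depending only on $k$. It is enough to prove the two bounds for $N^\nu$ at a fixed node.

The process $N^\nu$ is a linear combination of products of distinct $x_i(s)$ and $y_j(t)$. Hence it is a martingale in $s$ given the $R'_j$, and in $t$ given the $R_i$. Apply Doob's inequality to the submartingale $s\mapsto\sup_t|N^\nu(s,t)-N^\nu(s_0,t)|$, and then in the variable $t$, as in \cite{Cai}:
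\begin{equation}\label{doob}
\E\sup_{s_0\le s\le s_1,\ t\le1/2}|N^\nu(s,t)-N^\nu(s_0,t)|^4\le C\E|N^\nu(s_1,\tfrac12)-N^\nu(s_0,\tfrac12)|^4 .
\end{equation}
Likewise $\E\sup|N^\nu|^4\le C\E|N^\nu(\frac12,\frac12)|^4$.

Take new independent uniform variables $\xi_i,\xi_j'$, and set
\[e_i(s)=\mathbf 1_{\xi_i\le a+\vartheta x_i(s)},\qquad e'_j=\mathbf 1_{\xi_j'\le b+\vartheta'y_j(1/2)},\qquad\Theta(s)=\Psi_{a,b}(e(s),e').\]
The thresholds lie in $[0,1]$. So $e_i(s)$ and $e_j'$ are Bernoulli variables with means $a$ and $b$, and
\[\E\Theta(s)=\Psi_{a,b}(a,b),\qquad N^\nu(s,\tfrac12)=\E[\Theta(s)-\E\Theta(s)\mid\omega].\]
Formula \eqref{cum} applies with $\theta_i=(R_i,\xi_i)$ and $\theta_j'=(R_j',\xi_j')$. The cumulants of $\Theta(s)$ are therefore $O(\kappa)$, and Jensen's inequality proves the first bound.

Let $0\le s_1-s_0\le\varepsilon$. The centered variable $\Theta(s_1)-\Theta(s_0)$ is a telescoping sum of $k$ traces. Each of them has one marked position carrying $\diag(e(s_1)-e(s_0))$, whose entries are centered and have $L^1$ norm $O(\varepsilon)$. In \eqref{cum}, a block containing a marked position has weight $O(\varepsilon)$. So the variance is $O(\kappa\varepsilon)$.

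For the fourth cumulant there are four marked positions. If they meet at least two blocks, the term is $O(\kappa\varepsilon^2)$. If not, some vertex has degree at least four, and the term is $O(\delta\kappa)$ by Proposition \ref{graph}. By Jensen's inequality, \eqref{doob} is at most $C(\kappa^2\varepsilon^2+\delta\kappa)$. Summing over $O(1/\varepsilon)$ strips in each direction proves the second bound.
\end{proof}

\subsubsection{Non-polynomial test functions}

\begin{prop}\label{rough}
For $f\in\cF$ there are $f_j\in\cP$ such that $|f-f_j|_1\to0$ and, for every sequence $u$,
\[\lim_{j\to\infty}\limsup_{n\to\infty}\E\sup_z|\cX_z^{(n)}(f-f_j)|=0 .\]
\end{prop}

\begin{proof}
We first show that, if $g\in\cP$ has degree at most $d$, $p\ge2$ and $|z-z'|\ge1/n$, then
\begin{equation}\label{incr}
\|\cX_z(g)-\cX_{z'}(g)\|_p\le C|g|_1\min\big(1,\,d^{10}|z-z'|^{1/2}\big),
\end{equation}
with $C$ depending only on $p$.

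Consider the ellipse with foci $0,1$ whose semi-axes add up to $(1+1/d)/2$. Its distance $\eta$ to $[0,1]$ satisfies $1\le\eta^{-1}\le Cd^2$. On this ellipse, Bernstein's bound gives $|g|\le(1+1/d)^d\sup_{[0,1]}|g|\le3|g|_1$.

For diagonal projections $P,Q$ and $\zeta$ on the ellipse, put
\[\mathcal R=(QU^*PUQ-\zeta)^{-1},\qquad A=UQ\mathcal RQU^*,\qquad A'=UQ\mathcal R^2QU^* .\]
By the rank one resolvent formula, switching $P_{ii}$ changes $\Tr\mathcal R$ by $\mp A'_{ii}/(1\pm A_{ii})$, the sign depending only on $P_{ii}$. The same formula gives $(1\pm A_{ii})^{-1}=1\mp A^{\mathrm{new}}_{ii}$, where $A^{\mathrm{new}}$ is the matrix after the switch. So $|1\pm A_{ii}|^{-1}\le2/\eta$.

Now take two selections $(P,Q)$ which differ in $\ell$ coordinates. Their matrices $A$ differ by a matrix of rank $O(\ell)$, hence of Hilbert--Schmidt norm $O(\sqrt\ell/\eta)$. For $A'$ the bound is $O(\sqrt\ell/\eta^2)$. For each row $i$ on which the selections agree, compare the two changes of $\Tr\mathcal R$ caused by switching $P_{ii}$. By the above, the differences form a vector of Euclidean norm $O(\sqrt\ell\,\eta^{-5})$. By Cauchy's formula, the corresponding norm for $\Tr g(QU^*PUQ)=\Tr g(PUQU^*P)$ is at most $C|g|_1d^{10}\sqrt\ell$. The same holds for columns.

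Let $Z=\cT_z(g)-\cT_{z'}(g)$. Let $\ell$ count the $R_i$ between $s$ and $s'$ and the $R_j'$ between $t$ and $t'$, and let $\ell'$ be the same count for the resampled variables. Resampling one variable changes $Z$ by at most $2|g|_1$. If neither its old nor its new value is counted, the change is zero or, up to sign, one of the differences just estimated. Thus
\[\sum_m|Z-Z^{(m)}|^2\le C|g|_1^2\min\big(n,\,d^{20}(\ell+\ell')\big).\]
Since $\|\ell+\ell'\|_{p/2}\le Cn|z-z'|$, inequality \eqref{ES} gives \eqref{incr}.

Jackson's theorem \cite[Chapter 7]{DL} bounds the $L^1$ distance from a function to the polynomials of degree less than $d$ by a constant times its $L^1$ modulus of continuity at $1/d$. Applied to $f'$, it provides $f_j\in\cP$ of degree at most $2^j$ with $|f-f_j|_1\le C2^{-\alpha j}$. Use \eqref{incr} for $g=f_{l+1}-f_l$, together with $\min(1,x)\le x^{\alpha/20}$, and sum over $l\ge j$:
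\[\|\cX_z(f-f_j)-\cX_{z'}(f-f_j)\|_p\le C2^{-\alpha j/2}|z-z'|^{\alpha/40},\qquad|z-z'|\ge1/n .\]
The process vanishes at the origin. Dyadic chaining with $p>80/\alpha$ bounds its expected maximum modulus on the dyadic grid of mesh in $[1/n,2/n)$ by $C2^{-\alpha j/2}$.

The largest number of variables $R_i,R_j'$ in one interval of this grid has expectation $O(\log n)$. By interlacing, passing from the grid to the whole square costs $O(n^{-1/2}\log n)$.
\end{proof}

\subsection{Proof of Theorem \ref{first}}

We use the following standard criterion. If the supremum norms are tight, and $\osc(\cdot,\varepsilon)\to0$ in probability as $n\to\infty$ and then $\varepsilon\to0$, the sequence is tight and its limit points are continuous.

For $f\in\cP$, Lemma \ref{decomp} gives
\begin{equation}\label{X}
\cX(f)=\partial_s\Phi_f\,\wS+\partial_t\Phi_f\,\wS'+n^{-1/2}\sum_{k\ge1}c_k\bar Y_k .
\end{equation}
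The criterion holds by Donsker's theorem and Proposition \ref{tight}, since $\kappa_n\le n$. Formula \eqref{cum} also applies to the traces $\sqrt n\,\wS_s=\Tr(P_s-s)$ and $\sqrt n\,\wS'_t=\Tr(Q_t-t)$. By the bound $|Z_\Gamma|\le2n$, the cumulants of order $r$ of $\cX(f)$ are $O(n^{1-r/2})$. So the limit points are Gaussian, and their covariances are the limits of the covariances. Proposition \ref{rough} extends tightness, continuity and Gaussianity to $f\in\cF$.

For $f=I$, the variable $Y_1$ is uncorrelated with $\wS$ and $\wS'$. By \eqref{low}, $\cX(I)$ has exactly the covariance of $\cW_I+\sqrt{\kappa_n/n}\,W^{(\infty)}$. This proves (1) and the equivalence of (a) and (b).

Under (a), the last term of \eqref{X} tends to zero uniformly, in probability, by Proposition \ref{tight}. This gives (c) for $f\in\cP$, and then for $f\in\cF$ by Proposition \ref{rough} and \eqref{C1}. Clearly (c) implies (b).

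Finally, \eqref{dec}, \eqref{cumY} and \eqref{low} show that
\begin{equation}\label{mean}
|\E\cT_z(f)-n\Phi_f(z)|\le C\kappa_n\quad(f\in\cP),\qquad\E\cT_z(x^2)-n\Phi_{x^2}(z)=\kappa_nv .
\end{equation}
The first relation and $\Var\cT_z(f)=O(n)$ give (d) at every point under (a). If (d) holds at one interior point, bounded convergence and the second relation give (a).

The first relation also gives the sufficiency in (3). For the necessity, the case $f=I$ yields (a), hence $\cX(x^2)\convlaw\cW_{x^2}$. The deterministic shift $\kappa_nv/\sqrt n$ must then tend to zero. \qed

\subsection{Proofs of Theorems \ref{second} and \ref{exact}}

\subsubsection{Proof of Theorem \ref{second}}

Let $\Xi_n=\sup|\wS|+\sup|\wS'|$. Its moments are bounded in $n$, by the Dvoretzky--Kiefer--Wolfowitz inequality. Lemma \ref{decomp} and Taylor's formula give, uniformly in $z$,
\begin{equation}\label{V}
\cV(f)=\sum_{k\ge1}c_kY_k+O(\Xi_n^2),\qquad\cV(f)=\sum_{k\ge1}c_kY_k^\circ+O(n^{-1/2}\Xi_n^3).
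\end{equation}
Part (1) follows from the first relation, \eqref{cumY} and Proposition \ref{tight}.

If $\kappa_n\to\infty$, the processes $\kappa_n^{-1/2}\bar Y_k$ satisfy the tightness criterion, and their joint cumulants of order $r$ are $O(\kappa_n^{1-r/2})$. Together with \eqref{V} and \eqref{low}, this proves (2).

Assume the hypotheses of (3). The processes $\bar Y_k$ satisfy the tightness criterion because $\delta_n\to0$. So do the functions $\E Y_k$, which are uniformly bounded polynomials of bounded degree, and the processes $q_k(\wS,\wS';\cdot)$. Hence the $Y_k^\circ$ satisfy it too.

At given points, the joint cumulants of the variables \eqref{defY} are linear combinations of $1$, $\kappa$, $\sum_i\lambda_i^j$ and $\sum_i\mu_i^j$ with $j\ge3$. Indeed, the only other sum which could occur is $\sum_i\lambda_i^2$, in the covariance of $\cY_1$, and there it cancels. Since $\lambda_i^{(n)},\mu_i^{(n)}\le(\kappa_n/i)^{1/2}$, the sums with $j\ge3$ pass to the limit by dominated convergence. By Proposition \ref{model}, all the joint cumulants of the $Y_k^\circ$ converge to those of the $\cY_k$.

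The variables $\cY_k(z)$ belong to the sum of the Wiener chaoses of order at most two. They have exponential moments near zero, so their joint laws are determined by their moments. The second relation in \eqref{V} ends the proof. \qed

\subsubsection{Proof of Theorem \ref{exact}}

Assume \eqref{cond}. Then $\delta_n^2\le\lambda_1^{(n)}+1/n\to0$, and Theorem \ref{second}(3) applies. We find $\sigma_k^2=k/\beta'$ for all $k$, and $a_k=1/\beta'-1$ for even $k$. The limit is $\cG_f^{\beta'}$.

Conversely, assume the convergence for all $f\in\cP$. Theorem \ref{second}(2), applied along subsequences, shows that $\kappa_n$ is bounded. Next,
\[\cV_{s,t}(I)=\sum_{i,j}V_{ij}\mathbf 1_{R_i\le s}\mathbf 1_{R'_j\le t}.\]
Almost surely, the increment of this process over a small rectangle around $(R_i,R_j')$ is $V_{ij}$. So $\max|V_{ij}|\le2\osc(\cV(I),\varepsilon)$ for every $\varepsilon>0$. The limit being continuous, we get $\max|V_{ij}|\to0$, hence $\delta_n\to0$.

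Take any subsequence along which $\kappa_n$ and all the $\lambda_i^{(n)},\mu_i^{(n)}$ converge, and fix $z\in(0,1)^2$. The variable $\cY_1(z)$ has variance $(\kappa-1)v$ and fourth cumulant $6v^2\sum_i\lambda_i^4$. Therefore $\kappa=1+1/\beta'$ and $\lambda=0$.

The limit of $\cV_z(x^k)$ then has variance $\sum_{j=1}^kc_j(x^k;z)^2\sigma_j^2v^j$. As $c_k(x^k;z)=1$, induction gives $\sigma_k^2=k/\beta'$. This means that $\sum_i\mu_i^{2k}=1/\beta'-1\in\{0,1\}$ for all $k\ge2$, so $\mu=(1/\beta'-1,0,0,\dots)$. Since the subsequence was arbitrary, \eqref{cond} holds. \qed

\subsection{Proof of Theorem \ref{haar}}

For (1), it is enough to check \eqref{cond} $\pi$-almost surely. The functions $\kappa_n^{1/4}$, $\|V\|$ and $\|K\|$ of $U$ are $2$-Lipschitz for the Hilbert--Schmidt norm. On $\mathbb U(n)$ and $\mathbb{SO}(n)$, such a function deviates from its mean by more than $x$ with probability at most $2e^{-c(n-2)x^2}$, where $c>0$ is absolute \cite[Chapter 5]{Mec}. Our three functions are unchanged when a row changes sign, so the bound also holds on $\mathbb O(n)$. By the Borel--Cantelli lemma, which uses only the marginals of $\pi$, it remains to find the limits of their means, or equivalently of their fourth moments.

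The variable $|U_{11}|^2$ has the Beta$(\beta',(n-1)\beta')$ law. Hence
\[\E\kappa_n=\frac{n(\beta'+1)}{n\beta'+1}\longrightarrow1+1/\beta'.\]
Next,
\[\E\|V\|^4\le\sum_{i,i',j,j'}\E\big[V_{ij}V_{i'j}V_{i'j'}V_{ij'}\big].\]
The terms with $i=i'$ or $j=j'$ contribute $O(1/n)$. The others contribute $(1+o(1))\E\prod_{a,b\le2}(n|U_{ab}|^2-1)$. This tends to zero, because the $2\times2$ corner of $\sqrt n\,U$ converges, with all its moments, to a matrix of independent standard Gaussian variables \cite[Chapter 2]{Mec}. In the unitary case the same argument gives $\E\|K\|^4\to0$, since the square of a standard complex Gaussian variable is centered. In the orthogonal case $K=H$. This proves (1).

For (2) we use the subordination argument of \cite{BDR}, in both directions. Let $U^{p,q}$ be the upper left $p\times q$ corner of $U$, and
\[W_n(U;p,q)=\Tr f\big(U^{p,q}(U^{p,q})^*\big)-n\Phi_f(p/n,q/n).\]
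Let $U^\omega$ be $U$ with its rows and columns sorted according to the $R_i$ and the $R_j'$. For each fixed $\omega$ it is Haar distributed, and
\[\cV_{s,t}(f)=W_n(U^\omega;S_s,S_t').\]

By (1) and dominated convergence, $\cV(f)\convlaw\cG_f^{\beta'}$ under the joint law, and the limit is continuous. Evaluate the process at the order statistics of ranks $\lfloor ns\rfloor$ and $\lfloor nt\rfloor$, rank $0$ corresponding to the value $0$. These converge uniformly to $s$ and $t$. It follows that $W_n(U;\lfloor ns\rfloor,\lfloor nt\rfloor)\convlaw\cG_f^{\beta'}$ under the Haar measure.

Now fix $\omega$ such that $S_s/n\to s$ and $S_t'/n\to t$ uniformly, which holds almost surely. Composing with these deterministic time changes gives (2). \qed

\section{About the two conjectures and the remaining questions}

In \cite[Section 5]{BDR}, $\mathcal E$ denotes the set of sequences $u$ such that $\cX^{(n)}(I)\convlaw\cW_I$. Theorem \ref{first} identifies it:
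\[\mathcal E=\Big\{u:\ \sum_{i,j}|U^{(n)}_{ij}|^4=o(n)\Big\}.\]
Conjecture 2 of that paper states that $\pi(\mathcal E)=1$, and it is contained in Theorem \ref{haar}(1).

Conjecture 1 concerns a single column, and it needs only classical tools.

\begin{prop}
For $\pi$-almost every $u$, under $d\omega$, the process
\[\sqrt n\,\sum_{i\le n}|U_{i1}|^2(\mathbf 1_{R_i\le s}-s),\qquad s\in[0,1],\]
converges in distribution in $D([0,1])$ to $\sqrt{1+1/\beta'}\,B_0$.
\end{prop}

\begin{proof}
For deterministic weights with $\sum_iw_i^2\to\sigma^2>0$ and $\max_i|w_i|\to0$, the weighted empirical process $\sum_iw_i(\mathbf 1_{R_i\le s}-s)$ converges to $\sigma B_0$ \cite[Chapter 3]{SW}. Here the vector of the $w_i=\sqrt n\,|U_{i1}|^2$ has the law of $(\sqrt n\,\gamma_i/\sum_j\gamma_j)_i$, with independent Gamma$(\beta')$ variables $\gamma_i$.

By a fourth moment bound, the averages of the $\gamma_i$ and of the $\gamma_i^2$ deviate from $\beta'$ and $\beta'(\beta'+1)$ by a given amount with probability $O(n^{-2})$. The probabilities of the events $\{\max_{i\le n}\gamma_i>n^{1/4}\}$ are also summable. The Borel--Cantelli lemma gives both conditions almost surely, with $\sigma^2=1+1/\beta'$.
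\end{proof}

Two restrictions remain in our results. Theorems \ref{second} and \ref{exact}, and the explicit centering in Theorem \ref{first}(3), are proved only for polynomials. The class $\cF$ does not contain indicator functions, so the number of singular values in an interval is not covered. We do not know whether $\kappa_n=o(n)$ suffices for that statistic.

\end{document}
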